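# Exact Berry–Esseen Rates for the Kernel Density Estimator of Length-Biased Data with ISE-Optimal and Cross-Validated Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

We obtain an Edgeworth expansion for Jones's studentized density estimator when the bandwidth is a non-random multiple of the minimizer of the integrated squared error (ISE) or of the cross-validation criterion. The density is assumed to be smooth and to vanish near the origin. The kernel has compact support and a Lipschitz derivative, and the order of the bandwidth lies between $n^{-1+\epsilon}$ and $n^{-1/5}$. Under explicit non-degeneracy conditions, the best Berry–Esseen rate is exactly $n^{-3/10}$ for the ISE minimizer and exactly $n^{-1/3}$ for cross-validation. Thus the selector that knows the true density gives the worse normal approximation. We also find the leading effect of both selectors on two-sided coverage. The results hold for ordinary sampling as well.

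**Keywords:** Berry–Esseen theorem; Cross-validation; Edgeworth expansion; Length-biased; Lower bound.

## Introduction

A sample is length-biased when the chance of observing a unit is proportional to its size. Fibre lengths and the survival times of prevalent cases are standard examples; see Cox [7]. Kernel estimators of the population density were introduced by Bhattacharyya et al. [2] and Jones [15].

Asghari, Fakoor and Sarmad [1] gave Berry–Esseen bounds for these estimators, with best rate $n^{-1/6}$ up to a logarithmic factor. Their theorems concern non-random bandwidths, while their simulation chooses the bandwidth by minimizing the ISE of the same sample over a restricted interval. This raises the question of what such a choice does to the rate. For ordinary data, Hall and Marron [13] showed that the ISE minimizer has relative fluctuations of order $n^{-1/10}$, as does the cross-validated bandwidth of Rudemo [18] and Bowman [4]. Treating these fluctuations as an error term would not even preserve the rate $n^{-1/6}$.

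For ordinary data and non-random bandwidths, Edgeworth expansions are due to Hall [10, 11]; see also Calonico et al. [5]. The closest work on random bandwidths is by Hall and Kang [12] and Imai and Nishiyama [14]. They treat plug-in rules, and show that a global rule with a pilot kernel of high enough order has no effect up to order $(nh)^{-1/2}$. Neumann [16] studied undersmoothing based on a root-$n$ selector in regression. Selectors for length-biased data were developed by Guillamón et al. [9] and Borrajo et al. [3]. We know of no earlier exact Berry–Esseen rate for the ISE minimizer or for cross-validation, even with ordinary data. Finding these rates is the aim of this paper.

The next section introduces the selectors and the notation. The expansions and the lower bounds follow in the results section. The proofs are given after the conclusion.

## Preliminaries

Let $Y_1,\dots,Y_n$ be i.i.d. with density $g(u)=uf(u)/\mu$, where $f$ is a density on $(0,\infty)$ with mean $\mu$. Put
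$$W(u)=\mu/u,\qquad W_i=W(Y_i),\qquad \bar W=\frac1n\sum_iW_i,\qquad p_i=\frac{W_i}{n\bar W}.$$
Then $Wg=f$, and the weights $p_i$ do not involve $\mu$. For a kernel $K$ write $K_a(u)=K(u/a)/a$, and rescale other kernels in the same way. Put $f_a=K_a*f$. Jones's estimator is
$$\hat f_a(u)=\sum_ip_iK_a(u-Y_i).$$

Let $\hat h_I$ and $\hat h_C$ be measurable minimizers over $[n^{-1},1]$ of
$$\mathrm{ISE}(a)=\int(\hat f_a-f)^2,\qquad \mathrm{CV}(a)=\int\hat f_a^2-2\sum_{i\ne k}\frac{p_ip_k}{1-p_i}K_a(Y_i-Y_k),$$
respectively. Their non-random counterpart is
$$h_0=\Big(\frac{Rw_2}{k_2^2Jn}\Big)^{1/5},\qquad R=\int K^2,\quad k_2=\int u^2K,\quad w_2=EW_1^2,\quad J=\int (f'')^2 .$$
Let $\hat h$ denote $\hat h_I$, $\hat h_C$ or $h_0$. The working bandwidth is $\rho\hat h$, where $\rho=\rho_n$ is a non-random undersmoothing factor. We write $h=\rho h_0$.

Fix a point $y$. We consider the variance estimator of [1] and the sample variance,
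$$\hat\sigma_1^2(a)=\frac{RW(y)\hat f_a(y)}{\bar W},\qquad \hat\sigma_2^2(a)=na\sum_ip_i^2\{K_a(y-Y_i)-\hat f_a(y)\}^2 .$$
Both estimate $\sigma^2=RW(y)f(y)$. For $j=1,2$ let
$$S_j(a)=\frac{\sqrt{na}\,\{\hat f_a(y)-f_a(y)\}}{\hat\sigma_j(a)},\qquad T_j(a)=\frac{\sqrt{na}\,\{\hat f_a(y)-f(y)\}}{\hat\sigma_j(a)},$$
with value $0$ if the denominator vanishes. The statistic in Theorem 4(i) of [1] is $T_1$.

The following constants already occur for a non-random bandwidth:
$$b=\frac{k_2f''(y)}{2\sigma},\qquad v_1=\frac{f(y)^2\{w_2-2W(y)\}}{2\sigma^2},\qquad v_2=0,$$
$$\lambda=\frac{W(y)^2f(y)}{\sigma^3}\int K^3,\qquad \lambda_1=\frac{\sigma}{f(y)},\qquad \lambda_2=\lambda .$$

To describe the effect of selection, put $L=K*K$. Let $A=L$ for $\hat h_I$, $A=L-2K$ for $\hat h_C$, and $A=0$ for $h_0$. Define
$$\theta=\frac{W(y)f(y)}{5R^2w_2},\qquad \Gamma(\rho)=\int\{A(\rho u)+3\rho uA'(\rho u)+\rho^2u^2A''(\rho u)\}L(u)\,du .$$
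Finally, let $\psi=f''+\int(f')^2$, and for $\hat h_I$ put
$$\gamma=-\frac{f(y)}{5\sigma\sqrt{Rw_2J}}\Big\{W(y)\psi(y)-\int W\psi f\Big\}.$$
For the other two selectors put $\gamma=0$.

## Results

### Main Theorems

We use the following assumptions. The last is Assumption H of [1].

**A1.** $K$ is an even probability density vanishing outside $[-1,1]$. Either (i) $K$ has a Lipschitz derivative on $\mathbb R$, or (ii) $K(u)=\frac34(1-u^2)_+$ and $\hat h$ is $\hat h_I$ or $h_0$.

**A2.** $f\in C^3(\mathbb R)$, and $f,f',f'',f'''$ are bounded and square integrable. Also $g$ is bounded and $f(y)>0$.

**A3.** $n^{-4/5+\epsilon}\le\rho\le1$ for some $\epsilon>0$.

**H.** $f$ vanishes in a neighbourhood of the origin.

Under A1, $A'$ is Lipschitz and $\Gamma(\rho)\to A(0)$ as $\rho\to0$. Put
$$\varepsilon_n=h+(nh)^{-1/2}\ \text{ under A1(i)},\qquad \varepsilon_n=h+(nh)^{-1/2}+\sqrt{hh_0}\ \text{ under A1(ii)}.$$
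The standard normal distribution function and density are $\Phi$ and $\varphi$.

**Theorem 1.** *Under A1–A3 and H, for $j=1,2$ and uniformly in $x$,*
$$P\{S_j(\rho\hat h)\le x\}=\Phi(x)-\varphi(x)\Pi_j(x)+o(\varepsilon_n),$$
*where*
$$\Pi_j(x)=\gamma\sqrt{hh_0}+\{v_j+\theta\Gamma(\rho)\}hx+\frac{\lambda(x^2-1)-3\lambda_jx^2}{6\sqrt{nh}} .$$

**Theorem 2.** *Under the same assumptions, uniformly in $x$,*
$$P\{T_j(\rho\hat h)\le x\}=\Phi(x)-\varphi(x)\{b\sqrt{nh^5}+\Pi_j(x)\}+o(\varepsilon_n)+O\big(nh^5+n^{-1/11}\sqrt{nh^5}\big).$$

Selection therefore adds a shift $\gamma\sqrt{hh_0}$ and a change of scale $\theta\Gamma(\rho)h$. The shift limits how far the rate of [1] can be improved.

**Corollary 1.** *Assume A1–A3, H, $f''(y)\ne0$ and $\lambda\ne3\lambda_j$. Let*
$$\Delta_n=\sup_x|P\{T_j(\rho\hat h)\le x\}-\Phi(x)| .$$

**i:** *Let $\hat h=\hat h_I$ and $\gamma\neq0$. Suppose either that $\gamma f''(y)>0$, or that A1(i) holds and $v_j+\theta R\ne0$. Then every sequence $\rho$ allowed by A3 satisfies*
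$$\liminf_{n\to\infty}n^{3/10}\Delta_n>0 .$$
*For $\rho=n^{-1/5}$ we have $\Delta_n\asymp n^{-3/10}$.*

**ii:** *Let $\hat h=\hat h_C$ or $h_0$. Then $\Delta_n\asymp\sqrt{nh^5}+(nh)^{-1/2}$. The best rate is $n^{-1/3}$, attained by $\rho=n^{-2/15}$.*

The change of scale becomes visible when there is no undersmoothing, and in two-sided intervals.

**Corollary 2.** *Assume A1, A2 and H.*

**i:** *For $\rho=1$,*
$$h_0^{-1}\sup_x|P\{S_j(\hat h)\le x\}-\Phi(x)|\longrightarrow\sup_x\big|\gamma+\{v_j+\theta\Gamma(1)\}x\big|\varphi(x).$$

**ii:** *If A1(i) holds and $h\asymp n^{-1/3}$, then uniformly in $x\ge0$,*
$$P\{|T_j(\rho\hat h)|\le x\}=2\Phi(x)-1-2\{v_j+\theta A(0)\}\,h\,x\varphi(x)+o(h).$$

**Remark 1.** For $j=2$ the conditions $\lambda\ne3\lambda_j$ and $v_j+\theta R\ne0$ always hold. For $j=1$ the first says that $\int K^3\ne3R^2$. This holds whenever $\max K<3R$, as for the Epanechnikov and biweight kernels.

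For every density satisfying A2 and H, the ISE constant $\gamma$ is non-zero on some interval of points $y$. Otherwise $\psi(u)=cu$ on $\{f>0\}$. Since $f''=f'''=0$ at the left end of the support, this would force $c=0$ and $\int(f')^2=0$.

**Remark 2.** The proofs use only that $Wg=f$, and that $W$ is positive and bounded, with two bounded derivatives, on an open interval containing the support of $f$. Taking $W\equiv1$ gives both theorems and both corollaries for ordinary sampling, without H.

In that setting a non-random $h\asymp n^{-1/3}$ gives the two-sided interval based on $T_2$ a coverage error $O(n^{-2/3})$ [5, 11]. If $K$ is maximal at zero, then $A(0)=R-2K(0)<0$ for cross-validation. So Corollary 2(ii) shows that choosing only the constant in $h$ by cross-validation raises the error to exact order $n^{-1/3}$, in the direction of over-coverage.

Similarly, for cross-validation with the biweight kernel, integrating the polynomials gives $\Gamma(1)\approx0.32$. The Berry–Esseen rate of $S_2(\hat h_C)$ is then exactly $n^{-1/5}$, against $n^{-2/5}$ for $S_2(h_0)$ [10].

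**Remark 3.** In [1] the ISE is minimized between $n^{-1}$ and $n^{-2/3}$. Lemma 2 shows that, under our assumptions, it is strictly decreasing there with probability tending to one. That restriction therefore returns the right endpoint. Multiplying the unrestricted minimizer by $\rho$ gives an undersmoothed bandwidth which still depends on the data.

## Conclusion

Under the conditions of Corollary 1, the rate $n^{-1/6}$ can be improved to $n^{-3/10}$ with an undersmoothed ISE minimizer and to $n^{-1/3}$ with undersmoothed cross-validation. No undersmoothing factor in the range A3 does better. The gap arises because the ISE minimizer has a leading component that is linear in the empirical measure, whereas this component cancels in cross-validation. We have not treated the estimator of [2], cross-validation with the Epanechnikov kernel, or length-biased sampling without Assumption H.

## Proofs

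The expansion of the criteria follows the approach of Hall and Marron [13]. We then resample the observations near $y$ in two ways. One makes the selector independent of those observations, and the other supplies the smoothness needed for Fourier inversion. Measuring dependence by resampling is a familiar device in normal approximation; see Chen and Shao [6].

Write $m=nh$ and $\partial=a\,d/da$. Positive constants $c,C$ may change between occurrences. We use three conventions.

- An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.
- We write $X\prec e$, or $X=O_\prec(e)$, if $\{|X|\le n^\kappa e\}$ is overwhelming for every $\kappa>0$.
- A non-random sequence is *negligible* if it is $O(n^{-c}\varepsilon_n)$ for some $c>0$. We write $e_n$ for any such sequence.

Let $\omega=h_0^{1/2}$ under A1(i) and $\omega=h_0^{1/4}+m^{-1/2}$ under A1(ii). Weighted geometric means of $h$ and $m^{-1/2}$ give $\varepsilon_n\ge n^{-1/3}$ and $\varepsilon_n\ge n^{-1/6}\sqrt h$. Hence
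$$n^{-1/2},\quad h_0^2,\quad h_0\sqrt h,\quad h_0^{1/2}\varepsilon_n,\quad \varepsilon_n^2,\quad \omega\sqrt{hh_0}\quad\text{are negligible.}\tag{1}$$

**Lemma 1.** *Let $Z_i$ be i.i.d., let $q\ge2$, and suppose $nr\ge c$ and $na\ge c$.*

*(a) If $E\zeta(Z_1)=0$, $|\zeta|\le1$ and $E\zeta^2\le r$, then $\|\sum_i\zeta(Z_i)\|_q\le C_q\sqrt{nr}$.*

*(b) Let $H$ be symmetric, with $|H|\le1$ and $EH^2\le ra$. If $EH(z,Z_1)=0$ and $EH(z,Z_1)^2\le a$ for all $z$, then $\|\sum_{i\ne k}H(Z_i,Z_k)\|_q\le C_qn\sqrt{ra}$.*

**Proof.** Rosenthal's inequality bounds the $q$th moment in (a) by $C_q\{(nr)^{q/2}+nr\}$. Its version for degenerate U-statistics [8] bounds the $q$th moment in (b) by
$$C_q\big\{(n^2EH^2)^{q/2}+n^{1+q/2}E\big(E[H^2\mid Z_1]\big)^{q/2}+n^2E|H|^q\big\}.$$
The three terms are at most $(n^2ra)^{q/2}$, $nr(na)^{q/2}$ and $n^2ra$. □

By Markov's inequality these moment bounds imply the corresponding $\prec$ bounds. The processes that we evaluate at random arguments are Lipschitz in their one or two parameters, with constant at most $n^C$. A union bound on a polynomially fine grid makes their $\prec$ bounds simultaneous in the parameters, up to an additive $n^{-10}$ which we omit.

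For the two random selectors, let $B=L-K$ for $\hat h_I$ and $B=L-2K$ for $\hat h_C$. Define
$$l_a(u)=\int B(z)\{f(u-az)-f(u)\}\,dz,$$
$$\tilde A_a(u,u')=A_a(u-u')-A_a*f(u)-A_a*f(u')+\int f\,(A_a*f),$$
$$V_1(a)=\frac2n\sum_iW_i\Big\{l_a(Y_i)-\int l_af\Big\},\qquad V_2(a)=\frac1{n^2}\sum_{i\ne k}W_iW_k\tilde A_a(Y_i,Y_k).$$
Since $Wg=f$, the sum $V_1$ is centred and $V_2$ is degenerate. By Taylor's formula, $l_a$, $\partial l_a$, $\partial^2l_a$ and $(\partial l_a)'$ are uniformly $O(a^2)$, and
$$\partial l_a=a^2f''\int z^2B+O(a^3),\qquad \int z^2B=\begin{cases}k_2&\text{for }\hat h_I,\\0&\text{for }\hat h_C.\end{cases}\tag{2}$$
Put
$$\nu=\frac{Rw_2}{nh_0}=k_2^2Jh_0^4,\qquad Q(s)=-\frac{(\partial V_1+\partial V_2)(h_0e^s)}{5\nu}.$$

Fix $0<z_1<z_2<1$ and $s_0\in(0,1)$ such that $K'\ne0$ on $[e^{-s_0}z_1,e^{s_0}z_2]\subset(0,1)$. Let $\hat s=\log(\hat h/h_0)$ if this number lies in $[-s_0,s_0]$, and let $\hat s=0$ otherwise.

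**Lemma 2.** *With overwhelming probability $\hat h=h_0e^{\hat s}$, and*
$$\frac{e^{4\hat s}-e^{-\hat s}}5=Q(\hat s)+O_\prec(h_0^2).\tag{3}$$
*Also, ISE is strictly decreasing on $[n^{-1},n^{-2/3}]$ with overwhelming probability.*

**Proof.** Expand the quadratic forms in $\sum_ip_i\delta_{Y_i}$ about $f$ and separate the diagonal. Up to a term not depending on $a$, either criterion equals
$$\frac Ra\sum_ip_i^2+\mathcal B(a)+\frac{V_1(a)}{\bar W}+\frac{V_2(a)}{\bar W^2}+\mathcal E(a),\tag{4}$$
where $\mathcal B(a)=\int(f_a-f)^2$ and
$$\mathcal E(a)=\sum_ip_i^2\Big\{\int f\,(A_a*f)-2A_a*f(Y_i)\Big\}-2\sum_{i\ne k}\frac{p_i^2p_k}{1-p_i}K_a(Y_i-Y_k).$$
The last sum is present only for CV.

Plancherel's formula and $f'''\in L^2$ give
$$\mathcal B(a)=\tfrac14k_2^2Ja^4+O(a^6),\qquad \partial\mathcal B(a)=k_2^2Ja^4+O(a^6).$$
The function $\mathcal B$ is continuous, and it is positive because the Fourier transform of $K$ equals $1$ only at zero. So $\mathcal B(a)\asymp a^4$ on $(0,1]$.

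By Lemma 1, $\bar W-1\prec n^{-1/2}$ and $n\sum p_i^2-w_2\prec n^{-1/2}$. It also gives, uniformly on $[n^{-1},1]$,
$$|V_1|+|\partial V_1|\prec a^2n^{-1/2},\qquad |V_2|+|\partial V_2|\prec n^{-1}a^{-1/2}.\tag{5}$$
The first sum in $\mathcal E$ is $O_\prec(n^{-1})$, and $\partial$ of it is $O_\prec(a^2/n)$. For the second sum, apply Lemma 1(a) conditionally on $Y_i$ to get
$$\frac1n\sum_{k\ne i}W_kK_a(Y_i-Y_k)\prec1,\qquad \frac1n\sum_{k\ne i}W_k\,\partial K_a(Y_i-Y_k)\prec a^2+(na)^{-1/2}.$$
Thus $\mathcal E\prec n^{-1}$ on $[n^{-1},1]$, and $\partial\mathcal E\prec h_0^2/n$ for $a\asymp h_0$.

It follows that (4) equals $\{Rw_2/(na)+\mathcal B(a)\}\{1+O_\prec(n^{-1/10})\}$ uniformly. Comparison with $a=h_0$ shows that $\hat h\asymp h_0$ with overwhelming probability. For $a=h_0e^s$ with $s$ bounded, the first factor is $\nu\{e^{-s}+e^{4s}/4+o(1)\}$. The function $e^{-s}+e^{4s}/4$ has its unique minimum at $0$, which proves the first assertion.

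The derivative of (4) then vanishes at $\hat h$. Dividing this equation by $5\nu$ gives (3).

Finally, for ISE and $n^{-1}\le a\le n^{-2/3}$, the same bounds give $\partial\,\mathrm{ISE}(a)=-Rw_2(na)^{-1}\{1+O_\prec(n^{-c})\}$. □

**Lemma 3.** *(a) We have $\hat s\prec h_0^{1/2}$ and $\hat s-Q(0)\prec h_0$.*

*(b) Let $(Y_i,Y_i^*)$ be i.i.d. pairs with both marginal densities equal to $g$ and $P(Y_1\ne Y_1^*)\le Ch$. Let $s^*$ and $Q^*$ be the versions of $\hat s$ and $Q$ for the second sample. Then*
$$\hat s-s^*\prec\sqrt{hh_0}+h_0^2,\qquad \hat s-s^*-\{Q(0)-Q^*(0)\}\prec h_0\sqrt h+h_0^2 .$$

*(c) If also $|Y_1-Y_1^*|\le\delta h$ with $\delta\le1$, then $\hat s-s^*\prec\delta h+h_0^2$.*

**Proof.** Let $D(u)=(uA(u))'$. This function is Lipschitz, and $\partial A_a=-D_a$. We have $Q(s)=\sum_iq_1(Y_i)+\sum_{i\ne k}q_2(Y_i,Y_k)$, where for $a=h_0e^s$
$$q_1(u)=-\frac{2W(u)}{5n\nu}\Big\{\partial l_a(u)-\int f\,\partial l_a\Big\},\qquad q_2(u,u')=\frac{W(u)W(u')}{5n^2\nu}\tilde D_a(u,u').\tag{6}$$
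Here $\tilde D_a$ is formed from $D$ as $\tilde A_a$ is from $A$. For $|s|\le1$,
$$|q_1|\le Ch_0^3,\qquad |q_2(u,u')|\le Cn^{-1}\big(1\{|u-u'|\le Ch_0\}+h_0\big).\tag{7}$$
The same bounds hold almost everywhere for the derivatives in $s$, and for $h_0$ times the derivatives in $u$ and $u'$. Since $\sqrt n\,h_0^3\asymp h_0^{1/2}$, Lemma 1 gives
$$Q(s)\prec h_0^{1/2},\qquad Q(s)-Q(s')\prec h_0^{1/2}|s-s'| .\tag{8}$$
Together with (3), this proves (a).

The difference $Q-Q^*$ is a centred sum plus a degenerate U-statistic in the pairs. A summand vanishes unless one of its pairs has unequal entries. Lemma 1 with $r=Ch$ therefore gives
$$(Q-Q^*)(s)\prec\sqrt{hh_0},\qquad (Q-Q^*)(s)-(Q-Q^*)(0)\prec|s|\sqrt{hh_0}.$$
In case (c) the summands gain a factor $\delta h/h_0$, so
$$(Q-Q^*)(s)\prec\delta(h/h_0)\sqrt{hh_0}\le\delta h.$$
Subtracting the two versions of (3) and using (8) and (a), we obtain
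$$(\hat s-s^*)\{1+O_\prec(h_0^{1/2})\}=(Q-Q^*)(s^*)+O_\prec(h_0^2).$$
Parts (b) and (c) follow. □

From now on $q_1,q_2$ are taken at $s=0$, and $a=he^s$ with $|s|\le1$. Let $I=[y-3h,y+3h]$ and
$$\xi(u;s)=\frac{\sqrt{a/n}}\sigma W(u)\{K_a(y-u)-f_a(y)\},\qquad U(s)=\sum_i\xi(Y_i;s).$$
The local version of $U$ is
$$U^\ell(s)=\frac{\sqrt{a/n}}\sigma\sum_i\{W_iK_a(y-Y_i)-f_a(y)\}.$$
It depends only on the observations that fall in $I$. Both processes are centred. A dot denotes $d/ds$, and $\wp(t)$ denotes a function of the form $|t|(1+|t|)^C$.

**Lemma 4.** *(a) We have $U(0)\prec1$ and $\dot U(0)\prec1$. For possibly random $s,s'\prec h_0^{1/2}$,*
$$U(s)-U(s')=(s-s')\{\dot U(0)+O_\prec(\omega)\}.$$
*The process $U^\ell-U$ and its first two derivatives are uniformly $O_\prec(\sqrt h)$.*

*(b) Uniformly in $s$,*
$$nE\xi^2=1+2v_1a+O(h^2),\qquad nE\xi\dot\xi=O(h),\qquad nE\xi^3=\frac{\lambda+O(h)}{\sqrt{na}}.$$
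*For $|t|\le n^c$ with $c$ small,*
$$Ee^{itU(s)}=e^{-t^2/2}\Big\{1+v_1a(it)^2+\frac{\lambda(it)^3}{6\sqrt{na}}\Big\}+O(\wp(t)\varepsilon_n^2).\tag{9}$$
*The same holds for $U^\ell$, with $v_1$ replaced by $-f(y)^2/(2\sigma^2)$.*

**Proof.** We have
$$|\xi|+|\dot\xi|\le Cm^{-1/2}(1_I+h).\tag{10}$$
Under A1(i), $|\dot\xi(u;s)-\dot\xi(u;0)|$ is at most $|s|$ times a bound of this form. Under A1(ii) there is an additional term $Cm^{-1/2}$ on a set of length $Ch|s|$. By Lemma 1(a), $\|\dot U(s)-\dot U(0)\|_q$ is at most $C_q|s|$ in the first case and $C_q(|s|^{1/2}+m^{-1/2})$ in the second. Integration in $s$ gives the increment bound. The last claim in (a) follows from
$$U^\ell(s)-U(s)=\sigma^{-1}\sqrt{na}\,f_a(y)(\bar W-1).$$

For (b), direct calculation gives
$$\sigma^2nE\xi^2=\int K(z)^2(Wf)(y+az)\,dz-2af_a(y)\,K_a*(Wf)(y)+af_a(y)^2w_2 .$$
Expanding and differentiating this identity proves the first two formulas. The third follows by expanding the cube in the same way. Since $nE\xi^4=O(m^{-1})$, Taylor expansion of $n\log Ee^{it\xi}$ gives (9). The calculation for $U^\ell$ is the same. □

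**Proof of Theorem 1.** For $\hat h=h_0$, take $\hat s=0$ and $Q=0$ throughout. Let $\delta=n^{-\tau}$, with $\tau>0$ to be chosen at the end. The exponents in $e_n$ and $\wp$ will not depend on $\tau$.

*Step 1: two auxiliary samples.* For each $i$ take the following independent variables:

- indicators $\iota_i,\iota_i^*$ with mean $P(Y_1\in I)$;
- variables $G_i,G_i^*$ with the law of $Y_1$ given $Y_1\in I$;
- a variable $F_i$ with the law of $Y_1$ given $Y_1\notin I$.

Realize $Y_i$ as $G_i$ if $\iota_i=1$ and as $F_i$ otherwise. Define $Y_i^*$ in the same way from $\iota_i^*$, $G_i^*$ and the same $F_i$. The sample $Y^*$ is independent of the process $U^\ell$.

Divide $[y+hz_1,y+hz_2]$ into $\lceil1/\delta\rceil$ equal bins. If $Y_i$ lies in a bin, draw $Y_i^\circ$ afresh from $g$ conditioned on that bin. Otherwise put $Y_i^\circ=Y_i$.

The triples $(Y_i,Y_i^\circ,Y_i^*)$ are i.i.d., and each entry has density $g$. Any two entries differ with probability $O(h)$, and $|Y_i-Y_i^\circ|\le\delta h$. Let $s^\circ,Q_0^\circ$ and $s^*,Q_0^*$ be the versions of $\hat s,Q(0)$ for the two new samples.

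*Step 2: studentization.* We have $S_j(a)=\sigma U(s)/\{\bar W\hat\sigma_j(a)\}$. Uniformly in $s$,
$$\frac{\hat\sigma_1^2(a)}{\sigma^2}=1+\frac{\lambda_1U(s)}{\sqrt{na}}+O_\prec(h^2+n^{-1/2}),$$
$$\frac{\hat\sigma_2^2(a)}{\sigma^2}=\frac1{\bar W^2}\sum_i\Big\{\xi(Y_i;s)-\frac{W_iU(s)}{n\bar W}\Big\}^2=\sum_i\xi(Y_i;s)^2+O_\prec(n^{-1/2}).$$
By (10) and Lemmas 1 and 4, replacing $\hat s$ by $0$ in the leading terms costs $O_\prec(h_0^{1/2}\varepsilon_n)$.

With $\xi$ taken at $s=0$, put $\eta_1=\lambda_1m^{-1/2}\xi$ and $\eta_2=\xi^2-E\xi^2$. These functions are centred, and
$$|\eta_j|\le Cm^{-1}(1_I+h),\qquad nE\xi\eta_j=m^{-1/2}\{\lambda_j+O(h)\}.$$
Expanding the square root gives
$$S_j(\rho\hat h)=U(\hat s)+N+O_\prec(e_n),\qquad N=-U(0)\Big\{(v_1-v_j)h+\frac12\sum_i\eta_j(Y_i)\Big\}.$$

Let $N^\circ$ be computed from $Y^\circ$. Since $|\xi(Y_i)-\xi(Y_i^\circ)|\le C\delta m^{-1/2}1_I(Y_i)$, Lemma 1 gives $N^\circ\prec\varepsilon_n$ and $N-N^\circ\prec\delta\varepsilon_n$. Put $X=U(s^\circ)+N^\circ$, where $U$ is still computed from $Y$. Lemmas 3(c) and 4(a) show that
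$$S_j(\rho\hat h)-X\prec\delta\varepsilon_n+e_n.\tag{11}$$
It is therefore enough to prove the expansion for $X$.

*Step 3: high frequencies.* Condition on $Y^\circ$. Then $s^\circ$ and $N^\circ$ are fixed and the $Y_i$ are independent. If $Y_i^\circ$ lies in a bin, then $Y_i$ has density $g$ conditioned on that bin. With overwhelming probability there are at least $cm$ such indices.

By the choice of $z_1,z_2,s_0$, the derivative of $\xi(\cdot\,;s^\circ)$ on the bins has constant sign and exact order $(h\sqrt m)^{-1}$. So the difference of two conditionally independent copies of $\xi(Y_i;s^\circ)$ is at most $C\delta/\sqrt m$ in size and has second moment at least $c\delta^2/m$. Using $1-\cos z\ge z^2/3$ for $|z|\le1$, we get, for every $k$,
$$|Ee^{itX}|\le e^{-c\delta^2t^2}+O(n^{-k}),\qquad |t|\le t_1:=c\sqrt m/\delta .\tag{12}$$

*Step 4: removing the higher powers of the bandwidth error.* In Steps 4 and 5 let $|t|\le\delta^{-2}$. Define
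$$\mathcal R(U;s,q)=e^{itU(s)}-e^{itU(0)}-itq\dot U(0)e^{itU(0)} .$$
We claim that
$$E\mathcal R(U;s^\circ,Q_0^\circ)=O(\wp(t)e_n).\tag{13}$$

First, $U(s^\circ)$ and $U(s^*)$ both differ from $U(0)$ by $O_\prec(h_0^{1/2})$. By Lemma 4(a),
$$e^{itU(s^\circ)}-e^{itU(s^*)}=(s^\circ-s^*)\{it\dot U(0)e^{itU(0)}+O_\prec(\wp(t)\omega)\}.$$
Lemma 3(b), applied to $(Y^\circ,Y^*)$, now gives
$$\mathcal R(U;s^\circ,Q_0^\circ)-\mathcal R(U;s^*,Q_0^*)\prec\wp(t)\big(\omega\sqrt{hh_0}+h_0^2\big).\tag{14}$$

Next, with $d=U(s^*)-U(0)$,
$$\mathcal R(U;s^*,Q_0^*)=e^{itU(0)}\big[(e^{itd}-1-itd)+it\{d-Q_0^*\dot U(0)\}\big].$$
By Lemmas 3(a) and 4(a), $d\prec h_0^{1/2}$ and the square bracket is $O_\prec(\wp(t)h_0^{1/2}\omega)$. Replacing $U$ by $U^\ell$ changes $U(0)$ by $O_\prec(\sqrt h)$, changes $d$ by $O_\prec(\sqrt{hh_0})$, and changes $d-Q_0^*\dot U(0)$ by $O_\prec(h_0\sqrt h)$. Hence
$$\mathcal R(U;s^*,Q_0^*)-\mathcal R(U^\ell;s^*,Q_0^*)\prec\wp(t)\,\omega\sqrt{hh_0}.\tag{15}$$

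Finally, $(s^*,Q_0^*)$ is independent of $U^\ell$, and $EQ_0^*=0$. Writing $\chi(s)=Ee^{itU^\ell(s)}$, we obtain from Lemma 4(b)
$$E\mathcal R(U^\ell;s^*,Q_0^*)=E\chi(s^*)-\chi(0)=O\big(\wp(t)\{\varepsilon_nE|s^*|+\varepsilon_n^2\}\big).$$
The differences in (14) and (15) are bounded by $|t|n^C$, so we may take expectations there. By (1), this proves (13).

*Step 5: the remaining terms.* By (13) and $N^\circ\prec\varepsilon_n$,
$$Ee^{itX}=Ee^{itU(0)}+\frac d{ds}E\big[Q_0^\circ e^{itU(s)}\big]\Big|_{s=0}+itE\big[N^\circ e^{itU(0)}\big]+O(\wp(t)e_n).\tag{16}$$
Write $\xi_i=\xi(Y_i;s)$ and $\phi=Ee^{it\xi_1}$. Since $q_1$ is centred and $q_2$ is degenerate,
$$\begin{aligned}E\big[Q_0^\circ e^{itU(s)}\big]={}&n\phi^{n-1}E\big[q_1(Y_1^\circ)(e^{it\xi_1}-1)\big]\\&+n(n-1)\phi^{n-2}E\big[q_2(Y_1^\circ,Y_2^\circ)(e^{it\xi_1}-1)(e^{it\xi_2}-1)\big].\end{aligned}$$
By (7) and (10), the two expectations, multiplied by $n$ and $n^2$, are $O(|t|\sqrt{hh_0})$ and $O(t^2h)$. Lemma 4(b) gives $n\dot\phi=O(\wp(t)\varepsilon_n)$ and $\phi^{n-k}=e^{-t^2/2}+O(\wp(t)\varepsilon_n)$ for fixed $k$. Differentiating and using (10) again, we find that the middle term of (16) equals
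$$e^{-t^2/2}\{it\alpha+(it)^2\beta\}+O(\wp(t)e_n),\tag{17}$$
where, at $s=0$,
$$\alpha=nE[q_1(Y_1^\circ)\dot\xi_1],\qquad \beta=2n^2E[q_2(Y_1^\circ,Y_2^\circ)\dot\xi_1\xi_2].$$
By the derivative bounds following (7), replacing $Y^\circ$ by $Y$ changes $\alpha$ and $\beta$ by $O(\delta h)$.

We evaluate $\alpha$ from (2) and (6). The remainder in (2) contributes $O(h_0\sqrt{hh_0})$, which is negligible. For CV nothing else remains. For ISE, $f''-\int ff''=\psi$, so the main contribution is the value at $a=h$ of
$$\partial\left[-\frac{2k_2h_0^2}{5\nu\sigma}\sqrt{\frac an}\,\Big\{K_a*(W\psi f)(y)-f_a(y)\int W\psi f\Big\}\right].$$
Here $W\psi f$ is Lipschitz and $k_2h_0^2/(\nu\sqrt n)=\{h_0/(Rw_2J)\}^{1/2}$. In both cases, therefore,
$$\alpha=\gamma\sqrt{hh_0}+O(\delta h+e_n).\tag{18}$$

To evaluate $\beta$, note from (6) that
$$q_2(u,u')=\frac{W(u)W(u')}{5Rw_2n}\Big\{D\Big(\frac{u-u'}{h_0}\Big)+O(h_0)\Big\}.$$
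The $O(h_0)$ term contributes $O(hh_0)$. So do the parts of $\xi$ and $\dot\xi$ involving $f_a(y)$, because they are $O(hm^{-1/2})$ and $D$ has compact support. What remains is the value at $a=h$ of
$$\partial\left[\frac a{5Rw_2\sigma^2}\iint D\Big(\frac{a(z-z')}{h_0}\Big)K(z)K(z')(Wf)(y+az)(Wf)(y+az')\,dz\,dz'\right].$$
Since $(uD)'=A+3uA'+u^2A''$, this gives
$$\beta=\theta\Gamma(\rho)h+O(\delta h+e_n).\tag{19}$$

For the last term of (16), let $\xi_i^\circ=\xi(Y_i^\circ;0)$ and $\eta_i^\circ=\eta_j(Y_i^\circ)$. Factorizing over the observations as before gives
$$E\Big[\sum_i\xi_i^\circ\,e^{itU(0)}\Big]=e^{-t^2/2}\,it\,nE\xi_1^\circ\xi_1+O(\wp(t)\varepsilon_n),$$
$$E\Big[\sum_{i,k}\xi_i^\circ\eta_k^\circ\,e^{itU(0)}\Big]=e^{-t^2/2}\big\{nE\xi_1^\circ\eta_1^\circ+(it)^2(nE\xi_1^\circ\xi_1)(nE\eta_1^\circ\xi_1)\big\}+O(\wp(t)\varepsilon_n^2).$$
Here $nE\xi_1^\circ\xi_1=1+O(\delta+h)$, and both moments involving $\eta_1^\circ$ equal $m^{-1/2}\{\lambda_j+O(\delta+h)\}$. Combining these formulas with (9) and (16)–(19), we obtain
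$$\begin{aligned}Ee^{itX}={}&e^{-t^2/2}\Big[1+it\gamma\sqrt{hh_0}+(it)^2\{v_j+\theta\Gamma(\rho)\}h+\frac{\lambda(it)^3-3\lambda_j\{it+(it)^3\}}{6\sqrt m}\Big]\\&+O\big(\wp(t)e^{-t^2/2}\delta\varepsilon_n+\wp(t)e_n\big).\end{aligned}\tag{20}$$

*Step 6: inversion.* The main term of (20) is the Fourier–Stieltjes transform $\hat\Psi$ of $\Psi=\Phi-\varphi\Pi_j$. Since $\Psi'$ is uniformly bounded, Esseen's smoothing inequality [17, Chapter 5] gives
$$\sup_x|P(X\le x)-\Psi(x)|\le C\int_{-t_1}^{t_1}\frac{|Ee^{itX}-\hat\Psi(t)|}{|t|}\,dt+\frac C{t_1}.$$
Use (20) for $|t|\le\delta^{-2}$ and (12) for the remaining $t$. The right side is then $O(\delta\varepsilon_n+\delta^{-C}e_n)$, which is $o(\varepsilon_n)$ when $\tau$ is small enough. By (11), the same bound holds for $S_j(\rho\hat h)$. □

**Proof of Theorem 2.** We have $f_a(y)-f(y)=\sigma ba^2+O(a^3)$. By Lemma 3(a) and Step 2,
$$T_j(\rho\hat h)-S_j(\rho\hat h)=\sqrt{nh^5}\,\{b+O_\prec(h_0^{1/2}+m^{-1/2})\}.\tag{21}$$
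The term $\sqrt{nh^5}\,m^{-1/2}=h^2$ is negligible. Theorem 1 therefore gives
$$P\{T_j(\rho\hat h)\le x\}=\Psi\big(x-b\sqrt{nh^5}\big)+o(\varepsilon_n)+O\big(n^{-1/11}\sqrt{nh^5}\big).$$
Taylor expansion of $\Psi$ completes the proof. □

**Proof of Corollary 1.** We argue along subsequences. If $\rho$ stays away from zero, so does $\Delta_n$, by (21) and $b\ne0$. We may thus assume $\rho\to0$.

On polynomials $p$ of degree at most two, the norm $\sup|p\varphi|$ is equivalent to the sum of the absolute values of the coefficients. Since $\lambda\ne3\lambda_j$, the supremum of the correction term in Theorem 2 has exact order
$$\big|b\sqrt{nh^5}+\gamma\sqrt{hh_0}\big|+|v_j+\theta\Gamma(\rho)|\,h+m^{-1/2}.\tag{22}$$
In part ii we have $\gamma=0$. Also $2h\le\sqrt{nh^5}+m^{-1/2}$, so the remainder in Theorem 2 is of smaller order than (22). This proves part ii.

In part i the ratio $\sqrt{nh^5}/\sqrt{hh_0}$ has order $(n^{3/10}h)^2$. If it tends to $0$ or $\infty$, or if $b\gamma>0$, the two shifts cannot cancel. Then
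$$\Delta_n\asymp\sqrt{nh^5}+\sqrt{hh_0}+(nh)^{-1/2}\ge2(h_0/n)^{1/4}\asymp n^{-3/10}.$$
This covers $\rho=n^{-1/5}$, for which the sum has order exactly $n^{-3/10}$.

In the remaining case $h\asymp n^{-3/10}$, A1(i) holds and $v_j+\theta R\ne0$. The remainder in Theorem 2 is then $o(h)$. Since $\Gamma(\rho)\to R$, the middle term of (22) gives $\Delta_n\ge ch$. □

**Proof of Corollary 2.** Part i is Theorem 1 with $h=h_0$, for which $\varepsilon_n\asymp h_0$ and $m^{-1/2}=o(h_0)$.

In part ii the remainder in Theorem 2 is $o(h)$. The expansion is uniform and its main term is continuous, so it also holds for left limits. On subtracting its values at $x$ and $-x$, the even terms cancel. Since $\Gamma(\rho)\to A(0)$, the result follows. □
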